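# Maximum Likelihood Estimation of Stationary Ergodic Measures: An Elementary Proof of Sagara's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Sagara's theorem on the existence and consistency of the maximum likelihood estimator (MLE). The candidate measures make the observations stationary and ergodic, form a relatively compact set in total variation, and include an identifiable true measure. One lemma on sets that maximize a signed measure, applied twice, replaces both Birkhoff's ergodic theorem and the martingale convergence theorem. No measurable selection theorem is needed, and the estimator eventually equals the true measure almost surely. For arbitrary versions of the densities, the estimator attains the essential supremum of the likelihood. For separable versions, which always exist, it attains the pointwise supremum. An example shows that the pointwise statement is false without some convention on versions.

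**Mathematics Subject Classification (2020):** Primary 62G20; Secondary 60G10, 28A12.

**Key words:** MLE; Consistency; Ergodicity; Signed measure; Total variation.

## 1 Introduction

This paper gives an elementary proof of the main result of Sagara (2004, Theorem 3.1). That theorem concerns a family of probability measures that is relatively compact in total variation and contains an identifiable true measure, the observed process being stationary and ergodic under every member. It asserts that a measurable maximizer of the exact likelihood exists and converges almost surely to the true measure in total variation. Unlike the classical theorem of Wald (1949), it requires neither independence nor integrability of the log-likelihood. Sagara's proof draws on Birkhoff's ergodic theorem, the martingale convergence theorem, and results on measurable correspondences.

We make two simplifications. The first removes both limit theorems. Given two candidate laws, the event that the first has the larger likelihood at time $t$ maximizes the difference of the two laws among events observable at that time. We show that a lower limit of such maximizers is a maximizer among all events of the process. Applying this once to the observation times and once to the shifts produces an invariant maximizer. If the laws differ, ergodicity then forces the maximum to be one.

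The second simplification removes the selection problem and any need for uniform convergence. Candidates with different laws are at distance one, so a relatively compact family contains only finitely many laws. The MLE is therefore found by comparing finitely many numbers. Apart from the basic properties of measures and integrals, the only theorem we quote is the monotone class theorem.

The conclusion is stronger than convergence: almost surely, the estimator is eventually equal to the true measure. One point in the original statement does require care. A pointwise supremum of uncountably many densities depends on the versions chosen, and badly chosen versions make the statement false (Example 3.1). We prove it with the essential supremum for all versions, and with the pointwise supremum, as printed, for all separable versions. Separable versions always exist. They include all versions that are continuous in the measure, and every version is separable if the observations generate the underlying $\sigma$-field.

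Section 2 fixes the setting and Section 3 states the results. Section 4 discusses earlier work. The proof occupies Sections 5 and 6.

## 2 Description of the Problem

Fix measurable spaces $(\Omega,\mathscr F)$ and $(\boldsymbol X,\mathscr T)$ and measurable maps $X_s:\Omega\to\boldsymbol X$, $s=1,2,\dots$. The set $\mathscr P$ of probability measures on $\mathscr F$ carries the metric
$$\|\mu-\lambda\|:=\sup_{A\in\mathscr F}|\mu(A)-\lambda(A)|$$
and its Borel $\sigma$-field.

The *law* $\bar\mu$ of $\mu\in\mathscr P$ is the distribution of $(X_1,X_2,\dots)$ under $\mu$ on the product space $(\boldsymbol X^\infty,\mathscr T^\infty)$. Different measures may have the same law, since the process need not generate $\mathscr F$. Let $T(x_1,x_2,\dots):=(x_2,x_3,\dots)$ be the shift. The process is *stationary* under $\mu$ if $\bar\mu(T^{-1}B)=\bar\mu(B)$ for all $B\in\mathscr T^\infty$. It is *ergodic* under $\mu$ if $\bar\mu(I)\in\{0,1\}$ whenever $I\in\mathscr T^\infty$ and $T^{-1}I=I$.

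### 2.1 The Likelihood and Its Supremum

A set $\mathscr A\subset\mathscr P$ is *represented* by measurable densities $f_t(\cdot\,;\mu)$ if for each $t=1,2,\dots$ there is a $\sigma$-finite measure $\nu_t$ on $(\boldsymbol X^t,\mathscr T^t)$ such that
$$\mu\big((X_1,\dots,X_t)\in B\big)=\int_B f_t(x;\mu)\,\nu_t(dx),\qquad B\in\mathscr T^t,\ \mu\in\mathscr A.\tag{2.1}$$
The *likelihood* is $L_t(\omega;\mu):=f_t(X_1(\omega),\dots,X_t(\omega);\mu)$.

The *essential supremum* of a family of measurable functions is the least measurable function, up to null sets, that dominates each member almost everywhere. It does not depend on the versions chosen. Borrowing a term from Doob (1953), we call the representation *separable* if for each $t$ there is a countable set $\mathscr A_t\subset\mathscr A$ with
$$\sup_{\lambda\in\mathscr A}L_t(\cdot\,;\lambda)=\sup_{\lambda\in\mathscr A_t}L_t(\cdot\,;\lambda)\qquad\mu\text{-a.e., for every }\mu\in\mathscr A.\tag{2.2}$$

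### 2.2 Regular Models and Admissible Sets

The following hypotheses are those of Sagara (2004, Definitions 2.1 and 2.2). The true measure is denoted by $P$.

**Definition 2.1.** The model $M=\langle(\Omega,\mathscr F,P),(\boldsymbol X,\mathscr T),\{X_s\}_{s=1}^\infty\rangle$ is *regular* if $P$ makes the process stationary and ergodic.

**Definition 2.2.** A set $\mathscr A\subset\mathscr P$ is *admissible* for $M$ if:

(i) it contains $P$;

(ii) its closure in $\mathscr P$ is compact;

(iii) its members are dominated by one $\sigma$-finite measure;

(iv) each member makes the process stationary and ergodic;

(v) each member other than $P$ gives some $X_s$ a distribution different from its distribution under $P$.

**Remark 2.1.** Our definition of ergodicity is the standard one. Sagara writes invariant events using product sets only, but his appeal to Birkhoff's theorem shows that the standard notion is intended. With product sets alone the theorem would fail. Indeed, for the coordinate process on $\{0,1\}^\infty$, every invariant product set is trivial. Let $\lambda$ be the point mass at $(0,0,\dots)$, and let $P$ be the average of $\lambda$ and the point mass at $(1,1,\dots)$. Then $\{P,\lambda\}$ would be admissible, yet with $P$-probability $1/2$ the likelihood of $\lambda$ is twice that of $P$ for every $t$.

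## 3 Main Results

### 3.1 Existence and Consistency of the MLE

**Theorem 3.1.** *Suppose that $M$ is regular and that $\mathscr A$ is admissible for $M$ and represented by densities $f_t(\cdot\,;\mu)$. Then the members of $\mathscr A$ have only finitely many laws. Moreover, there are measurable maps $\mu_t:\boldsymbol X^t\to\mathscr A$ such that $\hat\mu_t(\omega):=\mu_t(X_1(\omega),\dots,X_t(\omega))$ satisfies the following.*

(i) *For every $t$ and every $\mu\in\mathscr A$,*
$$L_t(\omega;\hat\mu_t(\omega))=\operatorname*{ess\,sup}_{\lambda\in\mathscr A}L_t(\omega;\lambda)\qquad\mu\text{-a.e. }\omega.$$
*If the representation is separable, the same equality holds with the pointwise supremum.*

(ii) *For $P$-a.e. $\omega$, we have $\hat\mu_t(\omega)=P$ for all sufficiently large $t$. In particular, $\|\hat\mu_t(\omega)-P\|\to0$ for $P$-a.e. $\omega$.*

The proof uses neither Definition 2.2(iii) nor the density at $t=\infty$ that Sagara also assumes.

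**Remark 3.1.** The finiteness assertion shows how restrictive compactness in total variation is when it is imposed on measures governing the whole process. In particular, the reduction of density estimation to this theorem in Sagara (2004, Section 3.2) can apply only to finite families of densities, because distinct marginal distributions give distinct laws.

### 3.2 Versions of the Density Functions

**Proposition 3.1.** *Under the hypotheses of Theorem 3.1, each of the following conditions makes the representation separable:*

(a) *$\mathscr A$ is countable;*

(b) *members with the same law are assigned the same densities, as is automatic when the process generates $\mathscr F$;*

(c) *for each $t$ and $\nu_t$-a.e. $x$, the map $\mu\mapsto f_t(x;\mu)$ is continuous, or merely lower semicontinuous, on $\mathscr A$.*

*Furthermore, any representation can be made to satisfy* (b) *by changing each $f_t(\cdot\,;\mu)$ on a $\nu_t$-null set.*

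Sagara lists almost everywhere continuity in the parameter among the counterparts of his hypotheses (his condition (D-2)), which suggests that he has case (c) in mind. Some convention of this kind is unavoidable.

**Example 3.1.** Let $\boldsymbol X=[0,1]$ and $\Omega=\boldsymbol X^\infty\times\{0,1\}$, with their Borel $\sigma$-fields, and let $X_s$ be the coordinates of the first factor. Let $u$ and $v$ be the laws of i.i.d. sequences with marginal densities $1$ and $2x$, respectively. Let $\beta_\theta$ be the Bernoulli distribution with mean $\theta$. Put
$$P:=u\otimes\beta_0,\qquad \rho_\theta:=v\otimes\beta_\theta,\qquad \mathscr A:=\{P\}\cup\{\rho_\theta\mid 0\le\theta\le1\}.$$
The set $\mathscr A$ is compact because $\|\rho_\theta-\rho_{\theta'}\|=|\theta-\theta'|$, and it is dominated by $P+\rho_{1/2}$. The remaining conditions for admissibility are immediate.

With $\nu_t$ equal to Lebesgue measure, choose the versions
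$$f_t(x;P):=1,\qquad f_t(x;\rho_\theta):=\begin{cases}2^t x_1\cdots x_t&\text{if }x_1\ne\theta,\\ 2^t&\text{if }x_1=\theta.\end{cases}$$
Densities at $t=\infty$ exist with respect to $u+v$. For every $x$ we have $f_t(x;\rho_{x_1})>f_t(x;P)$, so every pointwise maximizer is some $\rho_\theta$. The event $\{X_1\le1/2\}$ shows that $\|\rho_\theta-P\|\ge1/4$. Hence no sequence of estimators attaining the pointwise supremum $P$-a.e. is consistent.

## 4 Comments on the Technique

Sagara uses Birkhoff's theorem to show that the candidate measures are singular to the true one, and then the martingale convergence theorem to show that the likelihood ratios tend to zero. We rely here on the account in Sections 1 and 4 of Sagara (2004). That paper omits the proofs, and we have not consulted the full version, Sagara (2005).

Both facts are classical, and Theorem 5.1 below follows from them. The singularity of distinct ergodic measures can also be obtained from the Lebesgue decomposition and the Radon–Nikodym theorem; see Walters (1982, Theorem 6.10). For the limit of a likelihood ratio, see Doob (1953, Section VII.8).

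The closest statistical argument known to us is that of Hutter (2009, Section 4), who uses Doob's result to eliminate finitely many competing laws of a dependent process. Choirat and Seri (2012) treat finite parameter sets for i.i.d. observations. Brand and Hendrey (2019) show that pairwise convergence of likelihood ratios does not ensure consistency of the MLE over a countably infinite family. The finiteness step in Section 6 is what excludes that difficulty here.

The devices in our proof also have precedents. Lemma 5.1 is essentially a one-threshold form of the first-passage argument of Andersen and Jessen (1948) for derivatives of set functions. Taking limits of maximizing sets is familiar from proofs of the Hahn decomposition theorem. Passing to a limit of shifted sets to obtain an invariant set is standard in ergodic theory (Walters (1982, Chapter 1)). The use of zero-one laws to force singularity appears in LePage and Mandrekar (1972).

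What we add is the reduction of Sagara's theorem to finitely many laws, and the observation that one maximization lemma does the work of both limit theorems. The MLE depends only on which of two likelihoods is larger, so we never have to prove that a ratio or a time average converges. The argument needs no maximal or upcrossing inequality and no conditional expectation. It also avoids the Hahn, Lebesgue, and Radon–Nikodym theorems, because the given densities supply the maximizing sets explicitly.

## 5 Maximizing Sets and the Comparison of Likelihoods

The monotone class theorem states that a class of sets that contains a field, and is closed under increasing and decreasing sequential limits, contains the $\sigma$-field generated by that field (Billingsley (1986, Theorem 3.4)). As usual, $\liminf_t A_t:=\bigcup_n\bigcap_{t\ge n}A_t$.

**Lemma 5.1.** *Let $\sigma$ be the difference of two probability measures on a $\sigma$-field $\mathscr G$, and let $\mathscr G_1\subset\mathscr G_2\subset\cdots$ be $\sigma$-fields whose union generates $\mathscr G$. If $A_t\in\mathscr G_t$ maximizes $\sigma$ over $\mathscr G_t$ for each $t$, then $A:=\liminf_t A_t$ maximizes $\sigma$ over $\mathscr G$.*

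*Proof.* For $B\in\mathscr G_t$, the maximality of $A_t$ gives
$$\sigma(B\cap A_t)=\sigma(B)+\sigma(A_t)-\sigma(B\cup A_t)\ge\sigma(B).$$
Intersecting $A_n$ successively with $A_{n+1},A_{n+2},\dots$ therefore never decreases $\sigma$. Hence, for $B\in\mathscr G_m$ and $n\ge m$,
$$\sigma(B)\le\sigma(A_n)\le\sigma\Big(\bigcap_{t\ge n}A_t\Big).$$
The right side tends to $\sigma(A)$ as $n\to\infty$. Thus the class $\{B\in\mathscr G\mid\sigma(B)\le\sigma(A)\}$ contains the field $\bigcup_m\mathscr G_m$. It is closed under monotone limits, so it equals $\mathscr G$. ∎

**Theorem 5.1.** *Let $\mu,\lambda\in\mathscr P$ have densities as in* (2.1), *and let the process be stationary and ergodic under both. If $\bar\mu\ne\bar\lambda$, then $\|\mu-\lambda\|=1$ and, for $\mu$-a.e. $\omega$,*
$$L_t(\omega;\mu)>L_t(\omega;\lambda)\quad\text{for all sufficiently large }t.$$

*Proof.* Put $\sigma:=\bar\mu-\bar\lambda$. By (2.1), the set
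$$W_t:=\{x\in\boldsymbol X^\infty\mid f_t(x_1,\dots,x_t;\mu)>f_t(x_1,\dots,x_t;\lambda)\}$$
maximizes $\sigma$ over the $\sigma$-field generated by the first $t$ coordinates. By Lemma 5.1, $W:=\liminf_t W_t$ maximizes $\sigma$ over $\mathscr T^\infty$. The maximum is positive, because $\sigma\ne0$ and $\sigma(B^c)=-\sigma(B)$ for all $B$.

By stationarity, each $T^{-t}W$ is also a maximizer. Lemma 5.1, now with $\mathscr G_t=\mathscr T^\infty$ for all $t$, shows that $I:=\liminf_t T^{-t}W$ is a maximizer too. Since $T^{-1}I=I$, ergodicity makes $\sigma(I)$ an integer. Therefore $\sigma(W)=\sigma(I)=1$, that is, $\bar\mu(W)=1$ and $\bar\lambda(W)=0$. The event $\{(X_1,X_2,\dots)\in W\}$ gives both assertions. ∎

## 6 Proofs of the Main Results

*Proof of Theorem 3.1.* By relative compactness, finitely many open balls of radius $1/2$ cover $\mathscr A$. Two members of $\mathscr A$ in the same ball are at distance less than one, so they have the same law by Theorem 5.1. Thus there are finitely many laws. Choose one representative $\lambda_1,\dots,\lambda_k\in\mathscr A$ of each. By Definition 2.2(v), no other member has the law of $P$, so $P$ is on this list however it is chosen.

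For $x\in\boldsymbol X^t$, set $\mu_t(x):=\lambda_j$, where $j$ is the least index maximizing $f_t(x;\lambda_j)$. This map is measurable, since it is determined by finitely many comparisons of measurable functions.

(i) Each $\lambda\in\mathscr A$ has the law of some $\lambda_j$, so $f_t(\cdot\,;\lambda)=f_t(\cdot\,;\lambda_j)$ outside a $\nu_t$-null set. By (2.1), the sample avoids that set $\mu$-a.e. for every $\mu\in\mathscr A$. Hence
$$L_t(\omega;\lambda)\le\max_{j\le k}L_t(\omega;\lambda_j)=L_t(\omega;\hat\mu_t(\omega))\qquad\mu\text{-a.e. }\omega.\tag{6.1}$$
This upper bound is the maximum of finitely many members of the family, so it is the essential supremum. If the representation is separable, apply (6.1) to the countably many $\lambda\in\mathscr A_t$ and use (2.2). The pointwise supremum is then at most $L_t(\omega;\hat\mu_t(\omega))$ for $\mu$-a.e. $\omega$, and equality holds because $\hat\mu_t(\omega)\in\mathscr A$.

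(ii) Apply Theorem 5.1 to $P$ and each of the finitely many $\lambda_j\ne P$. For $P$-a.e. $\omega$ and all large $t$, the likelihood of $P$ strictly exceeds that of every other representative. Hence $\hat\mu_t(\omega)=P$. ∎

*Proof of Proposition 3.1.* In case (a), take $\mathscr A_t=\mathscr A$. In case (b), take $\mathscr A_t=\{\lambda_1,\dots,\lambda_k\}$. In case (c), take a countable dense subset of $\mathscr A$, which exists by relative compactness. It meets every nonempty open set $\{\mu\in\mathscr A\mid f_t(x;\mu)>c\}$, so the two suprema agree for $\nu_t$-a.e. $x$, and (2.2) follows from (2.1).

For the last assertion, replace $f_t(\cdot\,;\lambda)$ by $f_t(\cdot\,;\lambda_j)$, where $\lambda_j$ has the same law as $\lambda$. As noted above, this is a change on a $\nu_t$-null set. ∎
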